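# Vectors of gamma random measures with a closed-form Laplace exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leisen, Lijoi and Spanò (2013) obtained dependent Dirichlet processes from a particular vector of gamma completely random measures whose Laplace exponent is a finite sum of logarithms. We consider all homogeneous vectors of gamma completely random measures with a common non-atomic base measure. First we characterize those whose exponent has a closed form, meaning that along rays it combines finitely many logarithms of affine forms, with coefficients polynomial in the inverse radius, and corresponding rational terms. These exponents are finite linear combinations of explicit divided differences. We then show that every vector, whatever its Lévy copula, is within Wasserstein distance $O(1/m)$ of one with the same margins whose exponent involves each variable in at most $m$ logarithms. The constant does not depend on the dimension, and the worst-case rate is optimal. The upper bound extends to the normalized vectors. Finally, we identify the Lévy measures whose normalized vectors have a stick-breaking representation with common atoms for every total mass.

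**Keywords and phrases:** Bayesian nonparametrics, completely random measure, Dirichlet process, Laplace exponent, Lévy copula, partial exchangeability, stick-breaking.

## 1. Introduction

Many nonparametric priors for exchangeable data are obtained by dividing a completely random measure (CRM) by its total mass [21]. The gamma CRM yields the Dirichlet process. Moments, partition probabilities and posterior laws for these priors are computed from the Laplace exponent of the CRM, so an explicit exponent is a large part of what makes a model usable.

### 1.1. Partial exchangeability

If the data come from $n$ groups and are exchangeable only within groups, the prior is the law of a vector $(\tilde p_1,\dots,\tilde p_n)$ of random probability measures. One may follow MacEachern [18] and couple stick-breaking weights. Alternatively, one may normalize a vector of CRMs whose dependence is described by a Lévy copula [8]. The second route accommodates a great variety of dependence structures, but a copula rarely leads to an explicit exponent.

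Leisen, Lijoi and Spanò [16] found an exception with gamma margins. Their Proposition 2 gives an exchangeable vector with exponent

$$\sum_{i=1}^n\frac{\lambda_i^{n-1}\log(1+\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)},\tag{1}$$

together with the form taken by (1) when some arguments coincide. We call it the LLS vector. Its dependence structure has no free parameter.

The closest later work is by Griffin and Leisen [11]. They recognized the LLS vector as a compound random measure with exponential scores. They also extended (1) to other margins and to independent gamma scores with integer shape, where their formula involves integrals over simplices. See [24] for stable margins and [22] for asymmetric compound vectors. Superpositions of independent gamma CRMs, as in [17], also have explicit exponents.

These contributions concern specific families. As far as we know, they leave open which gamma vectors admit a formula such as (1), and how much generality is lost by requiring one.

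### 1.2. Main results and outline of the paper

We answer both questions for homogeneous gamma vectors with a common non-atomic base measure $cP_0$. Definition 1 specifies what a closed form is. It covers (1), the gamma vectors of [11] with integer shape, and the superpositions just mentioned. Proposition 1 shows that an exponent has a closed form if and only if

$$\psi(\boldsymbol\lambda)=\sum_S a_S\,\big[\langle w_j,\boldsymbol\lambda\rangle:j\in S\big]\;x^{|S|-1}L_r(x).\tag{2}$$

Here the sum is finite, the $w_j$ are non-negative vectors, the brackets denote a divided difference in $x$, and $L_r$ is an elementary function with $L_1(x)=\log(1+x)$. The coefficients are subject only to linear equations fixing the margins and to positivity of the Lévy measure. Formula (1), ties included, is a single term of (2).

Say that a vector has order at most $m$ if, in some representation (2), each $\lambda_i$ enters at most $m$ of the linear forms. The LLS vector turns out to be the only one of order one with a Lévy density. At higher orders the class approximates every gamma vector. With $\mathcal W$ the Wasserstein distance defined in (11), Proposition 2 states that

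$$\frac{c}{1800\,m}\le\sup_{\tilde{\boldsymbol\mu}}\ \inf_{\tilde{\boldsymbol\mu}'\text{ of order}\,\le m}\mathcal W(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')\le\frac{Cc}{m}\tag{3}$$

for all $n\ge2$ and $m\ge1$, where $C$ is an absolute constant. The approximating vectors have exactly gamma margins. For the normalized vectors we prove an upper bound of the same order, but no lower bound.

The authors of [16] also left open which dependence among stick-breaking weights produces their prior. Proposition 3 provides it, as a case of a general criterion.

Several tools are borrowed. Passing from rationality along rays to joint rationality is in the spirit of Bladt and Nielsen [2]. Lemma 2 is a known fact of zonotopal algebra [1, 12]. Polynomial copulas are a familiar approximation device [23], and Wasserstein distances were brought to vectors of CRMs in [6, 7].

Section 2 fixes the notation and Section 3 introduces closed forms. Section 4 contains the characterization and Section 5 the proof of (3). Section 6 deals with stick-breaking weights and partitions.

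## 2. Gamma CRM and Dirichlet process vectors

Let $\mathbb X$ be a Polish space, $P_0$ a non-atomic probability measure on it, and $c>0$. Write $\mathbb R_+=[0,\infty)$, $|\boldsymbol y|=y_1+\dots+y_n$ for $\boldsymbol y\in\mathbb R_+^n$, and $e_1,\dots,e_n$ for the coordinate vectors. We use $\gamma$ both for the density $\mathrm e^{-y}/y$ on $(0,\infty)$ and for the corresponding measure.

A *gamma vector* is $\tilde{\boldsymbol\mu}=\sum_k\boldsymbol J_k\delta_{X_k}$, where the $(\boldsymbol J_k,X_k)$ form a Poisson process on $(\mathbb R_+^n\setminus\{0\})\times\mathbb X$ with intensity $\rho(\mathrm d\boldsymbol y)\,cP_0(\mathrm dx)$, and

$$\rho(\{\boldsymbol y:y_i\in A\})=\gamma(A)$$

for all $i$ and all Borel sets $A\subset(0,\infty)$. The Lévy copula is arbitrary, and $\rho$ may charge the faces of the orthant. Each $T_i=\tilde\mu_i(\mathbb X)$ is gamma distributed with shape $c$, and $\tilde p_i=\tilde\mu_i/T_i$ is a Dirichlet process with base measure $cP_0$. Moreover,

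$$\mathbb E\,\mathrm e^{-\langle\boldsymbol\lambda,\tilde{\boldsymbol\mu}(A)\rangle}=\mathrm e^{-cP_0(A)\psi(\boldsymbol\lambda)},\qquad\psi(\boldsymbol\lambda)=\int\big(1-\mathrm e^{-\langle\boldsymbol\lambda,\boldsymbol y\rangle}\big)\rho(\mathrm d\boldsymbol y),$$

and the *Laplace exponent* $\psi$ determines $\rho$.

Since $|\boldsymbol y|\le n\max_iy_i$, the integral $\int|\boldsymbol y|\mathrm e^{a|\boldsymbol y|}\rho(\mathrm d\boldsymbol y)$ is finite for $a<1/n$. Hence $\psi$ is holomorphic on

$$\mathcal T=\{\boldsymbol\lambda\in\mathbb C^n:\operatorname{Re}\lambda_i>-1/n\text{ for all }i\}.$$

We shall also use the Mecke formula [15, Theorem 4.1]: if $\mathcal N$ is a Poisson process with intensity $\nu$ and $F\ge0$, then $\mathbb E\sum_{u\in\mathcal N}F(u,\mathcal N)=\int\mathbb EF(u,\mathcal N+\delta_u)\,\nu(\mathrm du)$.

## 3. Closed forms

The coefficients of the logarithms in (1) are constant along rays. The following definition generalizes this feature.

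**Definition 1.** Let $\mathcal V$ be a finite subset of $\mathbb R_+^n\setminus\{0\}$. The exponent $\psi$ has a *closed form over* $\mathcal V$ if there are an integer $r\ge1$ and a non-empty open set $O\subset(0,\infty)^n$ such that, for each $\boldsymbol\lambda\in O$, the map $t\mapsto\psi(t\boldsymbol\lambda)$, $t>0$, is a linear combination of

$$t^{-h}\log(1+t\langle v,\boldsymbol\lambda\rangle),\qquad t^{-h},\qquad(1+t\langle v,\boldsymbol\lambda\rangle)^{-h},\qquad v\in\mathcal V,\ \ 0\le h<r.\tag{4}$$

It is *logarithmic over* $\mathcal V$ if this holds with $r=1$.

Nothing is assumed about how the coefficients depend on $\boldsymbol\lambda$. The definition does not address logarithms of nonlinear polynomials, such as the exponent of Kibble's bivariate gamma law [14].

We now introduce the building blocks. For an integer $r\ge1$ let $\beta_r(\mathrm dz)=z^{-1}(1-z)^{r-1}\mathrm dz$ on $(0,1)$. For $\boldsymbol x\in\mathbb R_+^k$ set

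$$H(\boldsymbol x)=1-\prod_{j=1}^k\frac1{1+x_j},\qquad\Phi_r(\boldsymbol x)=\int H(z\boldsymbol x)\,\beta_r(\mathrm dz).$$

Thus $\Phi_r$ is the exponent of a compound random measure with exponential scores and directing measure $\beta_r$, in the sense of [11]. Write $[x_1,\dots,x_k]f(x)$ for the divided difference of $f$, with the usual derivatives at repeated nodes.

**Lemma 1.** *One has $\Phi_r(x_1,\dots,x_k)=[x_1,\dots,x_k]\,x^{k-1}L_r(x)$, where $L_r(0)=0$ and*

$$L_r(x)=\Big(1+\frac1x\Big)^{r-1}\Big\{\log(1+x)-\sum_{h=1}^{r-1}\frac1h\Big(\frac x{1+x}\Big)^h\Big\}.$$

*Moreover, $\Phi_r(t,\dots,t)=\log(1+t)$ when there are $r$ arguments.*

*Proof.* The function $x^k/(x+1/z)$ is the sum of a monic polynomial of degree $k-1$ and of $(-1/z)^k/(x+1/z)$. Since $[x_1,\dots,x_k](x+a)^{-1}=(-1)^{k-1}/\prod_j(x_j+a)$, we obtain

$$[x_1,\dots,x_k]\;x^{k-1}\frac{zx}{1+zx}=H(z\boldsymbol x).$$

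Integrate against $\beta_r$, and note that with $w=x/(1+x)$

$$\int_0^1\frac{x(1-z)^{r-1}}{1+zx}\,\mathrm dz=\int_0^1\frac{ws^{r-1}}{1-ws}\,\mathrm ds=w^{1-r}\sum_{h\ge r}\frac{w^h}h=L_r(x).$$

For the last claim, the derivative in $t$ is $r\int_0^1(1-z)^{r-1}(1+zt)^{-r-1}\mathrm dz=1/(1+t)$. □

Let $w_1,\dots,w_M$ be a list of non-zero vectors in $\mathbb R_+^n$, and let $\varepsilon_1,\dots,\varepsilon_M$ be independent standard exponentials. For non-empty $S\subset\{1,\dots,M\}$ put

$$\rho_{r,S}(B)=\int\mathbb P\Big(z\sum_{j\in S}\varepsilon_jw_j\in B\Big)\beta_r(\mathrm dz).$$

This Lévy measure has finite first moments, and its exponent is $\Phi_r(\langle w_j,\boldsymbol\lambda\rangle:j\in S)$.

**Example 1.** The LLS exponent is $\Phi_1(\boldsymbol\lambda)$. The gamma vector of [11] with scores of integer shape $r$ has exponent $\Phi_r$ evaluated at the $\lambda_i$, each repeated $r$ times. Lemma 1 reduces it to one divided difference. Superpositions of gamma CRMs give sums of terms $\Phi_1(\sum_{i\in I}\lambda_i)$.

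**Example 2.** Let $\mathsf C(\boldsymbol u)=\sum_{\boldsymbol k\in\{1,\dots,m\}^n}a_{\boldsymbol k}u_1^{k_1}\cdots u_n^{k_n}$ be a polynomial copula, and let $\boldsymbol W$ have survival function $\mathsf C(\mathrm e^{-y_1},\dots,\mathrm e^{-y_n})$. The coordinates of $\boldsymbol W$ are standard exponential, so $\rho(B)=\int_0^1\mathbb P(z\boldsymbol W\in B)\,\mathrm dz/z$ defines a gamma vector. Its exponent is

$$\psi(\boldsymbol\lambda)=\sum_{\boldsymbol k}a_{\boldsymbol k}\,\Phi_1(\lambda_1/k_1,\dots,\lambda_n/k_n).$$

The vector need not be exchangeable, and some $a_{\boldsymbol k}$ may be negative.

## 4. The Laplace exponent

This section is devoted to the following characterization.

**Proposition 1.** *For a gamma vector and a finite set $\mathcal V\subset\mathbb R_+^n\setminus\{0\}$, the following are equivalent.*

*(i) $\psi$ has a closed form over $\mathcal V$.*

*(ii) There are an integer $r\ge1$, a list $w_1,\dots,w_M$ of elements of $\mathcal V$, possibly with repetitions, and real numbers $a_S$ such that*

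$$\psi(\boldsymbol\lambda)=\sum_{\emptyset\ne S\subset\{1,\dots,M\}}a_S\,\Phi_r(\langle w_j,\boldsymbol\lambda\rangle:j\in S)\qquad\forall\boldsymbol\lambda\in\mathbb R_+^n.\tag{5}$$

*Equivalently, $\rho=\sum_Sa_S\rho_{r,S}$.*

*Furthermore, $\psi$ is logarithmic over $\mathcal V$ if and only if (5) holds with $r=1$ and without repetitions. Conversely, the right-hand side of (5) is the exponent of a gamma vector if and only if $\sum_Sa_S\rho_{r,S}\ge0$ and*

$$\sum_Sa_S\,H(tw_{j,i}:j\in S)=1-(1+t)^{-r}\qquad\forall t>0,\ \ i=1,\dots,n.\tag{6}$$

The proof applies a differential operator that removes the logarithms, and then expands the resulting rational function in partial fractions. Such an expansion is generally unavailable in several variables. Here it exists because a Laplace exponent grows slowly in imaginary directions.

We begin with the algebraic ingredient, the case $k=0$ of [1, Proposition 4.5]. The short proof, which follows the same induction, is included for completeness.

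**Lemma 2.** *Let $\ell_1,\dots,\ell_M$ be linear forms, possibly zero, on a finite-dimensional real vector space. Suppose that a polynomial $R$ satisfies*

$$\deg_tR(x+t\eta)\le\#\{j:\ell_j(\eta)\ne0\}\qquad\forall x,\eta.\tag{7}$$

*Then $R$ is a linear combination of the products $\prod_{j\in S}\ell_j$, with $S\subset\{1,\dots,M\}$.*

*Proof.* We use induction on $M$. If $M=0$, then $R$ is constant. If $\ell_M=0$, it can be discarded.

Otherwise, apply the inductive hypothesis on $\ker\ell_M$. It gives a combination $R'$ of products of $\ell_1,\dots,\ell_{M-1}$ that agrees with $R$ there. Hence $R-R'=\ell_MR''$, and $R-R'$ satisfies (7). For $x\notin\ker\ell_M$, the polynomial $t\mapsto\ell_M(x+t\eta)$ is non-zero. Its degree is one if $\ell_M(\eta)\neq0$ and zero otherwise. So $R''$ satisfies (7) for $\ell_1,\dots,\ell_{M-1}$ at such $x$, and at all $x$ by continuity. The inductive hypothesis applied to $R''$ completes the proof. □

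Given $r$, let $\mathcal E=\sum_i\lambda_i\,\partial/\partial\lambda_i$ and $G=\mathcal E(\mathcal E+1)\cdots(\mathcal E+r-1)\psi$. Then $G$ is holomorphic on $\mathcal T$, $G(0)=0$, and

$$G(t\boldsymbol\lambda)=t\,\partial_t^r\{t^{r-1}\psi(t\boldsymbol\lambda)\}.\tag{8}$$

For smooth functions $\phi,g$ on $\mathbb R_+$ vanishing at $0$, Taylor's formula with integral remainder gives

$$t\,\partial_t^r\{t^{r-1}\phi(t)\}=(r-1)!\,g(t)\ \ \forall t\quad\Longleftrightarrow\quad\phi(t)=\int g(zt)\,\beta_r(\mathrm dz)\ \ \forall t.\tag{9}$$

**Lemma 3.** *Let $\ell_1,\dots,\ell_M$ be real linear forms on $\mathbb R^n$ and $\Delta=\prod_j(1+\ell_j)$. If $R=\Delta G$ is a polynomial, then it satisfies (7).*

*Proof.* We may suppose $R\neq0$. Fix $\eta\in\mathbb R^n$ and let $d_\eta$ be the right-hand side of (7). Write $R(x+t\eta)=t^dA(x)+O(t^{d-1})$, with $A$ a non-zero polynomial. Choose $x\in\mathbb R^n$ with $A(\mathrm ix)\ne0$ and set $\boldsymbol\lambda_t=\mathrm i(x+t\eta)\in\mathcal T$. As $t\to\infty$, uniformly in $z\in[1,2]$,

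$$t^{d_\eta-d}\,G(z\boldsymbol\lambda_t)\to g(z):=\frac{(\mathrm iz)^{d-d_\eta}A(\mathrm izx)}{\prod_{\ell_j(\eta)\ne0}\ell_j(\eta)\,\prod_{\ell_j(\eta)=0}(1+\mathrm iz\ell_j(x))}.$$

The function $g$ is continuous and $g(1)\ne0$. Hence some smooth $\chi$ with compact support in $(1,2)$ has $\int\chi g\ne0$. By (8) and integration by parts,

$$\int\chi(z)G(z\boldsymbol\lambda_t)\,\mathrm dz=(-1)^r\int z^{r-1}\,\partial_z^r\{z\chi(z)\}\;\psi(z\boldsymbol\lambda_t)\,\mathrm dz.\tag{10}$$

By dominated convergence,

$$\sup_{z\in[1,2]}|\psi(z\boldsymbol\lambda_t)|\le2\int\min\{1,\|x+t\eta\|_\infty|\boldsymbol y|\}\,\rho(\mathrm d\boldsymbol y)=o(t).$$

The left-hand side of (10) is asymptotic to a non-zero multiple of $t^{d-d_\eta}$. Therefore $d\le d_\eta$. □

*Proof of Proposition 1.* Assume (i). List each element of $\mathcal V$ exactly $2r-1$ times as $w_1,\dots,w_M$, and put $\ell_j=\langle w_j,\cdot\rangle$ and $\Delta=\prod_j(1+\ell_j)$.

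The operator $\phi\mapsto t\,\partial_t^r(t^{r-1}\phi)$ annihilates $t^{-h}$ for $0\le h<r$. By Leibniz's rule, it maps each other function in (4) to a rational function bounded at infinity. The only possible pole is at $-1/\langle v,\boldsymbol\lambda\rangle$, with order at most $2r-1$. Thus, for $\boldsymbol\lambda\in O$, the map $t\mapsto(\Delta G)(t\boldsymbol\lambda)$ is a polynomial of degree at most $M$.

Expand $\Delta G=\sum_dR_d$ near the origin, with $R_d$ a homogeneous polynomial of degree $d$. For $d>M$, the polynomial $R_d$ vanishes on $O$, and hence identically. By analytic continuation, $\Delta G$ is a real polynomial on all of $\mathcal T$.

By Lemmas 3 and 2, $\Delta G$ lies in the span of the products $\prod_{j\in S}\ell_j$. This is also the span of the products $\prod_{j\in S}(1+\ell_j)$. Dividing by $\Delta$ and using $G(0)=0$, we find real numbers $a_S$ such that

$$G(\boldsymbol\lambda)=(r-1)!\sum_{S\ne\emptyset}a_S\,H(\ell_j(\boldsymbol\lambda):j\in S).$$

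Now (8) and (9) yield (5). When $r=1$ the list has no repetitions. The identity $\rho=\sum_Sa_S\rho_{r,S}$ is equivalent to (5): move the terms with $a_S<0$ to the other side and use uniqueness of the Lévy measure.

Next assume (ii), and let $\boldsymbol\lambda\in(0,\infty)^n$ and $x_j=\langle w_j,\boldsymbol\lambda\rangle$. By Lemma 1, $\psi(t\boldsymbol\lambda)$ is a linear combination of the functions $(t\partial_t)^aL_r(tx_j)$ with $a<M$. Each $L_r(tx_j)$ lies in the span of (4). By partial fractions, $t\partial_t$ maps that span into the one with $r+1$ in place of $r$. This proves (i). If $r=1$ and there are no repetitions, take for $O$ the set where the $x_j$ are distinct. No derivatives then occur, and $\psi$ is logarithmic.

Finally, by (9) and the last claim of Lemma 1, condition (6) says that the right-hand side of (5) equals $\log(1+t)$ at $\boldsymbol\lambda=te_i$. Together with positivity, this is exactly what defines a gamma vector. □

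The *order* of a closed-form vector is the least $m$ for which (5) holds with a list such that, for every $i$, at most $m$ indices $j$ have $w_{j,i}>0$. No restriction is placed on $r$.

**Corollary 1.** *A gamma vector has order one if and only if, for some partition $I_1,\dots,I_M$ of $\{1,\dots,n\}$,*

$$\psi(\boldsymbol\lambda)=\sum_Sa_S\,\Phi_1\Big(\sum_{i\in I_j}\lambda_i:j\in S\Big),\qquad a_S\ge0,\qquad\sum_{S\ni j}a_S=1\ \ \forall j.$$

*The LLS vector is the only one of order one for which $\rho$ has a Lebesgue density.*

*Proof.* Sufficiency follows from Proposition 1. At order one, the supports $I_j$ of the $w_j$ are disjoint, and by (6) they cover $\{1,\dots,n\}$. For $i\in I_j$, equation (6) reads

$$\Big(\sum_{S\ni j}a_S\Big)\frac{tw_{j,i}}{1+tw_{j,i}}=1-(1+t)^{-r}.$$

This forces $r=1$, $w_{j,i}=1$ and $\sum_{S\ni j}a_S=1$. The $\rho_{1,S}$ live on distinct open faces of the orthant, so $a_S\ge0$. Each is carried by a subspace of dimension $|S|$. A density therefore requires $M=n$ and $a_S=0$ for $|S|<n$. □

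## 5. Approximation of arbitrary Lévy copulas

Let $\|\cdot\|$ be the total variation norm. For two vectors of finite random measures define

$$\mathcal W(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')=\inf\,\max_{i\le n}\ \mathbb E\|\tilde\mu_i-\tilde\mu_i'\|,\tag{11}$$

the infimum being over all couplings. All gamma vectors in this section have the same base measure $cP_0$.

**Proposition 2.** *There are an absolute constant $C$ and constants $C_c$ depending only on $c$ such that the following hold for all $n\ge2$ and $m\ge1$.*

*(a) For every gamma vector $\tilde{\boldsymbol\mu}$ there is a logarithmic gamma vector $\tilde{\boldsymbol\mu}'$ of order at most $m$ with $\mathcal W(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')\le Cc/m$.*

*(b) For every gamma vector there is also a logarithmic gamma vector of order at most $m$ such that the normalized vectors satisfy $\mathcal W(\tilde{\boldsymbol p},\tilde{\boldsymbol p}')\le C_c/m$.*

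*(c) There is a gamma vector $\tilde{\boldsymbol\mu}$, depending on $m$, with $\mathcal W(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\mu}')\ge c/(1800m)$ for every closed-form gamma vector $\tilde{\boldsymbol\mu}'$ of order at most $m$.*

For the upper bounds, we move each coordinate of each jump by a Markov kernel whose densities are sums of few exponentials. We first treat jumps at a single scale, with intensity $f(y)=(\mathrm e^{-y}-\mathrm e^{-2y})/y$. The kernel uses a Gibbs step to preserve a marginal law, as in [19].

**Lemma 4.** *There is an absolute constant $C_0$ such that, for each integer $d\ge0$, some Markov kernel $K_d$ from $(0,\infty)$ to $[0,\infty)$ has the following properties.*

*(i) On $(0,\infty)$, $K_d(y,\cdot)$ has a density $\sum_{b=2}^{2d+1}\alpha_b(y)\mathrm e^{-by'}$, with the $\alpha_b$ bounded and measurable.*

*(ii) On $(0,\infty)$, the measure $\int K_d(y,\cdot)f(y)\,\mathrm dy$ has density at most $f$.*

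*(iii) For all $\kappa\in(0,1]$, $\iint|y^\kappa-(y')^\kappa|\,K_d(y,\mathrm dy')f(y)\,\mathrm dy\le C_0/(d+1)$.*

*Proof.* Since $1-\mathrm e^{-y}\le y^{1-\kappa}$, we have $y^\kappa f(y)\le\mathrm e^{-y}$. So $K_0(y,\cdot)=\delta_0$ works for $d=0$.

Let $d\ge1$ and $x=1-\mathrm e^{-y}$. Then

$$f(y)=\mathrm e^{-2y}\int_0^1(1-x)^{-s}\mathrm ds=\mathrm e^{-2y}\sum_{k\ge0}c_kx^k,\qquad c_k=\int_0^1\frac{s(s+1)\cdots(s+k-1)}{k!}\,\mathrm ds.$$

The $c_k$ are positive and non-increasing. Hence $f^*(y)=\mathrm e^{-2y}\sum_{k<d}c_kx^k$ satisfies $0\le f-f^*\le x^df$, and

$$\int y^\kappa(f-f^*)\,\mathrm dy\le\int_0^1x^d\,\mathrm dx=\frac1{d+1}.\tag{12}$$

Let $\mathcal J(\xi)$ be the Jackson kernel, proportional to $\{\sin(l\xi/2)/\sin(\xi/2)\}^4$ with $l=\lfloor d/2\rfloor+1$. It is an even trigonometric polynomial of degree at most $d$ and a probability density on $[-\pi,\pi]$. It satisfies $\int_{-\pi}^\pi|\xi|\mathcal J(\xi)\,\mathrm d\xi\le C_1/(d+1)$ with $C_1$ absolute [9, Chapter 7].

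Define $\theta\in(0,\pi)$ by $\mathrm e^{-y}=\cos^2(\theta/2)$, and set

$$h(y,\varphi)=\mathcal J(\varphi-\theta)+\mathcal J(\varphi+\theta),\qquad\bar h(\varphi)=\int h(y,\varphi)f^*(y)\,\mathrm dy.$$

In $\varphi$, the function $h$ is a probability density on $(0,\pi)$. In $\theta$ it is even, so it is a polynomial in $\mathrm e^{-y}$ of degree at most $d$. The function $\bar h$ is continuous and positive on $[0,\pi]$.

The kernel acts as follows. With probability $1-f^*(y)/f(y)$, set $y'=0$. Otherwise draw $\varphi$ from $h(y,\cdot)$, and then draw $y'$ from the density $h(y',\varphi)f^*(y')/\bar h(\varphi)$. Property (i) follows because $f^*$ is a combination of $\mathrm e^{-2y},\dots,\mathrm e^{-(d+1)y}$. Starting from the intensity $f$, on the second branch both $(y,\varphi)$ and $(y',\varphi)$ have intensity $hf^*$. This gives (ii).

For (iii), the first branch is covered by (12). Let $g(\theta)=\{-\log\cos^2(\theta/2)\}^\kappa$. This function is even, $2\pi$-periodic and increasing on $(0,\pi)$. Its integral $\|g\|_1$ over a period is bounded uniformly in $\kappa$. We have $f^*(y)\,\mathrm dy\le\mathrm e^{-y}\mathrm dy=\frac12\sin\theta\,\mathrm d\theta$. By the triangle inequality through $g(\varphi)$, the second branch thus contributes at most

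$$\int_{-\pi}^\pi\mathcal J(\xi)\int_{-\pi}^\pi|g(\theta+\xi)-g(\theta)|\,|\sin\theta|\,\mathrm d\theta\,\mathrm d\xi.\tag{13}$$

Put $\tilde g(\theta)=g(\theta)|\sin\theta|$. Since $\int_0^\pi g'\sin\theta\,\mathrm d\theta=-\int_0^\pi g\cos\theta\,\mathrm d\theta$, the variation of $\tilde g$ over a period is at most $2\|g\|_1$. The inner integrand in (13) is bounded by $|\tilde g(\theta+\xi)-\tilde g(\theta)|+|\xi|\,g(\theta+\xi)$. So the inner integral is at most $3\|g\|_1|\xi|$, and (13) is at most $3\|g\|_1C_1/(d+1)$. □

*Proof of Proposition 2(a) and (b).* Fix $\kappa\in(0,1]$.

*Step 1: combining the scales.* One has $\gamma=\sum_{s\ge0}f_s$ with $f_s(y)=2^sf(2^sy)$. Set

$$q=2^{-\kappa/2},\qquad d_s=\lfloor(1-q)q^sm/5\rfloor,$$

so that $\sum_sd_s\le m/5$ and $1-q\ge\kappa/4$. Define a kernel $K$ on $[0,\infty)$ with $K(0,\cdot)=\delta_0$ as follows. Given $y>0$, pick $s$ with probability $f_s(y)/\gamma(y)$, draw from $K_{d_s}(2^sy,\cdot)$, and divide the result by $2^s$.

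By Lemma 4, $\gamma K\le\gamma$ on $(0,\infty)$, and

$$\iint|y^\kappa-(y')^\kappa|\,K(y,\mathrm dy')\gamma(\mathrm dy)\le C_0\sum_s\frac{q^{2s}}{d_s+1}\le\frac{5C_0}{(1-q)^2m}\le\frac{80C_0}{\kappa^2m}.\tag{14}$$

On $(0,\infty)$, the density of $K(y,\cdot)$ is $\sum_{b\in B}\vartheta_b(y)\,b\mathrm e^{-by'}$, where $|B|\le2\sum_sd_s$ and $\vartheta_b(0)=0$. Each $|\vartheta_b|$ is at most a multiple of $\sum_{s:d_s\ge1}f_s/\gamma$. In particular it is bounded and $\gamma$-integrable.

*Step 2: the approximating vector.* Apply $K$ independently to the coordinates of each jump of $\tilde{\boldsymbol\mu}$. Then multiply the whole jump by an independent variable $Z$ with density $m/z$ on $[\mathrm e^{-1/m},1]$. Note that

$$\mathbb EH(Z\boldsymbol x)=m\{\Phi_1(\boldsymbol x)-\Phi_1(\mathrm e^{-1/m}\boldsymbol x)\}.$$

The resulting jumps therefore have Laplace exponent

$$\psi^\circ(\boldsymbol\lambda)=m\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\ \sum_{\boldsymbol b\in B^I}A_{I,\boldsymbol b}\Big\{\Phi_1\Big(\frac{\lambda_i}{b_i}:i\in I\Big)-\Phi_1\Big(\frac{\mathrm e^{-1/m}\lambda_i}{b_i}:i\in I\Big)\Big\},$$

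with finite coefficients

$$A_{I,\boldsymbol b}=\int\prod_{i\in I}\vartheta_{b_i}(y_i)\prod_{i\notin I}K(y_i,\{0\})\,\rho(\mathrm d\boldsymbol y).$$

Their common marginal Lévy measure $\gamma^\circ$ has density at most $\mathbb E[\mathrm e^{-y/Z}]/y\le\gamma(y)$. Add independent jumps along each coordinate axis, with intensity $(\gamma-\gamma^\circ)\otimes cP_0$. This produces a gamma vector $\tilde{\boldsymbol\mu}'$ with exponent

$$\psi'(\boldsymbol\lambda)=\psi^\circ(\boldsymbol\lambda)+\sum_{i=1}^n\{\log(1+\lambda_i)-\psi^\circ(\lambda_ie_i)\}.$$

It has the form (5), with $r=1$ and no repetitions, over the vectors $e_i$, $e_i/b$ and $\mathrm e^{-1/m}e_i/b$, for $b\in B$. Its order is at most $1+4\sum_sd_s\le m$.

*Step 3: the distance.* Fix $i$. Let $c\,\Gamma_i(\mathrm dy,\mathrm dy')$ be the intensity of the pairs of masses that $\tilde\mu_i$ and $\tilde\mu_i'$ give to the same atom.

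The multiplication by $Z$ costs at most $\mathbb E(1-Z^\kappa)\int y^\kappa\mathrm d\gamma\le\kappa\Gamma(\kappa)/m\le1/m$. With (14), the moved jumps contribute at most $\delta=(80C_0+1)/(\kappa^2m)$ to $\int|y^\kappa-(y')^\kappa|\,\mathrm d\Gamma_i$. The added jumps contribute $\int y^\kappa\mathrm d\gamma-\int y^\kappa\mathrm d\gamma^\circ$, which cannot exceed the contribution of the moved ones. Hence

$$\int|y^\kappa-(y')^\kappa|\,\mathrm d\Gamma_i\le2\delta.\tag{15}$$

Taking $\kappa=1$ proves (a).

For (b), take $\kappa=\min(1,c/2)$ and use $\|\tilde p_i-\tilde p_i'\|\le2\|\tilde\mu_i-\tilde\mu_i'\|/\max(T_i,T_i')$. Write $\bar y=\max(y,y')$. Since $T_i$ and $T_i'$ have the same law, the Mecke formula gives

$$\mathbb E\|\tilde p_i-\tilde p_i'\|\le2c\int|y-y'|\;\mathbb E\frac1{T_i+\bar y}\,\mathrm d\Gamma_i.$$

Now $T_i+\bar y\ge T_i^\kappa\bar y^{1-\kappa}$ and $|y-y'|\,\bar y^{\kappa-1}\le|y^\kappa-(y')^\kappa|/\kappa$. Also $\mathbb ET_i^{-\kappa}$ is finite because $\kappa<c$. By (15), the last display is at most $4c\,\delta\,\mathbb E[T_i^{-\kappa}]/\kappa$, which has the form $C_c/m$. □

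For the lower bound, we show that a closed form of order $m$ allows the Lévy density of $\tilde\mu_1'+\tilde\mu_2'$ only $O(m)$ oscillations.

*Proof of Proposition 2(c).* Let $\tilde{\boldsymbol\mu}'$ satisfy (5) with order at most $m$, and let $\rho'$ be its Lévy measure. At most $2m$ of the numbers $\xi_j=w_{j,1}+w_{j,2}$ are positive. Let $u_S$ be the density of $\sum_{j\in S}\xi_j\varepsilon_j$, with $u_S=0$ if that sum vanishes, and put $u=\sum_Sa_Su_S$.

On $(0,\infty)$, the image of $\rho'$ under $\boldsymbol y\mapsto y_1+y_2$ has density $k(s)/s$, where

$$k(s)=\int_s^\infty u(x)(1-s/x)^{r-1}\mathrm dx\ge0.$$

In particular $u\not\equiv0$. Moreover $u(x)=\sum_\xi p_\xi(x)\mathrm e^{-x/\xi}$, where each $p_\xi$ is a polynomial whose degree is less than the multiplicity of $\xi$ among the positive $\xi_j$. Such a function has at most $2m-1$ real zeros [20, Part V, Problem 75].

We have $k^{(r)}(s)=(-1)^r(r-1)!\,s^{1-r}u(s)$, and the derivatives of $k$ of order less than $r$ vanish at infinity. By Rolle's theorem, applied also between the last zero and infinity, $k'$ has at most $2m-1$ positive zeros.

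We now build $\rho$. Put $N=4m$ and $a=\mathrm e^{-2}/2$, so that $\gamma\ge a$ on $[1,2]$. For $j=1,\dots,N$, let $I_j=[1+(j-1)/N,\,1+j/N]$ and $s_j=2+(2j-1)/N$. In the first two coordinates, $\rho$ is the sum of three parts:

- the images of $a\,\mathrm dy$ on $I_j$ under $y\mapsto(y,s_j-y)$, for $j=1,\dots,N$;
- the measure $(\gamma(y)-a)\,\mathrm dy$ on $[1,2]$, placed on each of the two axes;
- the restriction of $\gamma$ to the complement of $[1,2]$, placed on the diagonal.

The other coordinates are independent gamma CRMs. This defines a gamma vector. On $(2,4)$, the image of $\rho$ under $y_1+y_2$ is $(a/N)\sum_j\delta_{s_j}$.

Let $\tau=1/(3N)$. The intervals $(s_j-3\tau,s_j+3\tau)$ are disjoint subsets of $(2,4)$. The function $k$ is monotone on at least $N/2$ of them; call the corresponding indices good. With $\Lambda(s)=(\tau-|s|)_+$, set

$$\chi(s)=\sum_{j\text{ good}}\{\Lambda(s-s_j)-\Lambda(s-s_j-2\tau)-\Lambda(s-s_j+2\tau)\},\qquad F(s)=s\chi(s).$$

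If $j$ is good and $|s-s_j|<\tau$, then $k(s)\le k(s-2\tau)+k(s+2\tau)$. Hence $\int F(y_1+y_2)\,\mathrm d\rho'=\int\chi k\le0$. On the other hand,

$$\int F(y_1+y_2)\,\mathrm d\rho\ge\frac N2\cdot2\tau\cdot\frac aN=\frac1{24\mathrm e^2m}.$$

The function $F$ is $5$-Lipschitz and $F(0)=0$. Since $P_0$ is non-atomic,

$$\mathbb E\sum_xF\big((\tilde\mu_1+\tilde\mu_2)(\{x\})\big)=c\int F(y_1+y_2)\,\mathrm d\rho,$$

and likewise for $\tilde{\boldsymbol\mu}'$. Every coupling therefore satisfies

$$\frac c{24\mathrm e^2m}\le5\,\mathbb E\|\tilde\mu_1-\tilde\mu_1'\|+5\,\mathbb E\|\tilde\mu_2-\tilde\mu_2'\|.$$

The claim follows from $240\mathrm e^2<1800$. □

The construction in (a) and (b) treats all coordinates alike, so it preserves exchangeability. It is not meant to be economical in $n$, since $\psi'$ may have of the order of $m^n$ terms. Its coordinates also share only finitely many atoms, unlike those in Example 2.

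## 6. The dependence structure of the normalized vectors

### 6.1. Stick-breaking weights

Say that $\tilde{\boldsymbol p}$ has a *common stick-breaking representation* if it is equal in law to

$$\Big(\sum_{k\ge1}\omega_{k,i}\,\delta_{Y_k}\Big)_{i\le n},\qquad\omega_{k,i}=V_{k,i}\prod_{l<k}(1-V_{l,i}).$$

Here the $Y_k$ are i.i.d. from $P_0$ and independent of the weights. For each fixed $i$, the variables $V_{1,i},V_{2,i},\dots$ are i.i.d. $\mathrm{Beta}(1,c)$.

**Proposition 3.** *Let $\rho$ be the Lévy measure of a gamma vector. Then $\tilde{\boldsymbol p}$ has a common stick-breaking representation for every $c>0$ if and only if*

$$\rho(B)=\int_0^1Q_z(\{\boldsymbol w:z\boldsymbol w\in B\})\,\frac{\mathrm dz}z\tag{16}$$

*for a probability kernel $(Q_z)$ whose margins are all standard exponential. In that case one may take*

$$V_{k,i}=\frac{W_{k,i}}{W_{k,i}+\sum_{l>k}U_{k+1}\cdots U_l\,W_{l,i}},\tag{17}$$

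*where the $U_k$ are i.i.d. $\mathrm{Beta}(c,1)$ and, given them, the $\boldsymbol W_k$ are independent with laws $Q_{U_1\cdots U_k}$. Under (16), a common representation with i.i.d. vectors $\boldsymbol V_k$ is possible only if $\tilde p_1=\dots=\tilde p_n$ almost surely.*

For the LLS vector, the $W_{k,i}$ in (17) are i.i.d. standard exponentials, independent of the $U_k$. This answers the question in [16, Section 1.1], and it shows that dependence across different $k$ is unavoidable. The sufficiency part applies, in each coordinate, Bondesson's series for the gamma process [3] and its known link with stick-breaking [4, 13].

*Proof.* Assume (16). The products $Z_k=U_1\cdots U_k$ form a Poisson process with intensity $c\,\mathrm dz/z$ on $(0,1)$. So we may take $\tilde{\boldsymbol\mu}=\sum_kZ_k\boldsymbol W_k\delta_{Y_k}$, and normalization gives (17).

Fix $i$. The $W_{k,i}$ are i.i.d. exponential and independent of the $U_k$. Thus each $S_k=\sum_{l\ge k}U_k\cdots U_lW_{l,i}$ has the gamma law of $S_1=T_i$, and

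$$V_{k,i}=\frac{W_{k,i}}{W_{k,i}+S_{k+1}},\qquad S_k=U_k(W_{k,i}+S_{k+1}).$$

The ratio $V_{k,i}$ is $\mathrm{Beta}(1,c)$ and independent of $W_{k,i}+S_{k+1}$. Backward induction on $k\le l$ now shows that $S_k,V_{k,i},\dots,V_{l,i}$ are independent, as required.

Conversely, suppose that a representation exists for every $c$. Let $F\ge0$ be continuous with compact support in $\mathbb R_+^n\setminus\{0\}$, so that $F(\boldsymbol y)\le C_F|\boldsymbol y|$. The Mecke formula gives

$$\frac1c\,\mathbb E\sum_kF(c\boldsymbol\omega_k)=\int\mathbb EF\Big(\Big(\frac{cy_i}{y_i+T_i}\Big)_{i\le n}\Big)\rho(\mathrm d\boldsymbol y)\longrightarrow\int F\,\mathrm d\rho\qquad(c\to\infty).\tag{18}$$

Indeed, $T_i/c\to1$ in probability, and $\mathbb E[c/T_i]\le2$ for $c\ge2$ provides domination.

Let $Z$ be uniform on $(0,1)$ and independent of the weights, and put $\boldsymbol W^{(c)}=c\,\boldsymbol\omega_{\lceil-c\log Z\rceil}/Z$. The left-hand side of (18) equals $\mathbb E[F(Z\boldsymbol W^{(c)})/Z]$. For fixed $z$ and $k=\lceil-c\log z\rceil$, the variable $cV_{k,i}$ is asymptotically standard exponential, and $\prod_{l<k}(1-V_{l,i})\to z$ in probability.

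Along a subsequence, therefore, $(Z,\boldsymbol W^{(c)})$ converges in law to some $(Z,\boldsymbol W)$ in which each $W_i$ is standard exponential and independent of $Z$. Since $\mathbb EW_i^{(c)}=\sum_k\mathbb E\omega_{k,i}=1=\mathbb EW_i$, the $\boldsymbol W^{(c)}$ are uniformly integrable along it. As $F(z\boldsymbol w)/z\le C_F|\boldsymbol w|$, we obtain $\int F\,\mathrm d\rho=\mathbb E[F(Z\boldsymbol W)/Z]$. This is (16), with $Q_z$ the conditional law of $\boldsymbol W$ given $Z=z$.

For the last claim, fix $i\ne j$. In any common representation, $-\log\omega_{k,i}\sim k/c$ almost surely. In (17), the Borel–Cantelli lemma gives $\log(\omega_{k,i}/\omega_{k,j})=O(\log k)$. Hence all but finitely many atoms $x$ satisfy

$$\big|\log\tilde p_i(\{x\})-\log\tilde p_j(\{x\})\big|\le\big|\log\tilde p_i(\{x\})\big|^{1/2},$$

a property that does not depend on their order. If the $\boldsymbol V_k$ are i.i.d., then $\log(\omega_{k,i}/\omega_{k,j})$ is, up to $O(\log k)$, a random walk with steps $\log\{(1-V_{l,i})/(1-V_{l,j})\}$. These steps are centred and have finite variance. The law of the iterated logarithm contradicts the last display unless $V_{l,i}=V_{l,j}$ almost surely. □

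### 6.2. Random partitions

Consider samples of sizes $q_1,\dots,q_n\ge1$ from $\tilde p_1,\dots,\tilde p_n$. Take a partition of the pooled sample into $k$ blocks, with vectors of group frequencies $\boldsymbol n_1,\dots,\boldsymbol n_k$. The standard gamma-integral argument, used for $n=2$ in [16] and for compound measures in [5], gives its probability as

$$\frac{c^k}{\prod_i\Gamma(q_i)}\int_{\mathbb R_+^n}\mathrm e^{-c\psi(\boldsymbol u)}\prod_{i=1}^nu_i^{q_i-1}\prod_{j=1}^k(-1)^{|\boldsymbol n_j|+1}\partial^{\boldsymbol n_j}\psi(\boldsymbol u)\,\mathrm d\boldsymbol u.$$

For a closed-form vector, the integrand is elementary in every dimension.

The total variation distance between two product probabilities is at most the sum of the distances between their factors. Proposition 2(b) therefore has the following consequence. For any gamma vector there is a logarithmic one of order at most $m$ such that, for all sample sizes, the laws of the samples differ by at most $C_c(q_1+\dots+q_n)/(2m)$ on every event. The same bound holds for the laws of the induced partitions.
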